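# Optimal Cost and Optimal Bias for Sampling Pages from a Random Directed Web

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine two limits on sampling a page by following outbound links. The setting is a random directed graph with $n$ pages, $m$ links and prescribed degrees. Out-degrees are bounded and at least two, and the in-degree $D$ of a typical page is positive with finite mean. First, suppose that the in-degrees accompanying each out-degree form an unbounded interval, as they do under a power law. Then the least expected number of links followed to produce one asymptotically uniform page is $(E[1/(D+1)]+o(1))m$, and stopping an exhaustive crawl at a random rank is optimal. Second, suppose that in-degree and out-degree are independent. Then the least total variation distance from uniform attainable with $o(n)$ links is asymptotically $E(1-W)_+$, where $W$ is the limit of the normalized Galton–Watson process with offspring $D$. If out-degrees are equal and in-degrees have a bounded moment of order above two, this is exactly the bias of the uncorrected random walk. On such graphs no sublinear correction, including that of DIRECTED-SAMPLE (Rusmevichientong *et al.* 2001), asymptotically improves on a walk of logarithmic length.

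## Introduction

Much of what we want to know about the web can be learned from a few randomly chosen pages. Sampling is attractive because it promises to be far cheaper than enumeration. A crawler, however, finds a page only through a link, so it tends to find the pages that many links point to. It cannot easily compensate, because a page does not display its inbound links.

Henzinger *et al.* (2000) proposed to reweight a random walk by estimates of PageRank. Rusmevichientong *et al.* (2001) gave two algorithms that are uniform in the limit. UNDIRECTED-SAMPLE needs access to inbound links and has an explicit convergence rate. DIRECTED-SAMPLE uses outbound links only. It runs a walk to stationarity, estimates the stationary probabilities of the visited pages by further walks, and subsamples accordingly. The authors left open how to bound and reduce its time to convergence.

The undirected problem is now well understood. Its cost is of the order of the mixing time multiplied by the average degree (Chierichetti *et al.* 2016), and this is optimal over a wide range of parameters (Chierichetti & Haddadan 2018). Kurant, Markopoulou, and Thiran (2010) calculated the degree bias of standard traversals on random undirected graphs, and found that short traversals share the degree bias of the random walk.

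For directed graphs, Ribeiro *et al.* (2012) observed informally that hidden inbound links bias an incomplete crawl. Lee, Kang, and Eun (2019) gave history-dependent walks that approach the uniform distribution using in-degrees or online estimates of them. The closest lower bound that we know is that of Kanade, Mallmann-Trenn, and Verdugo (2017), who constructed rapidly mixing directed graphs on which estimating the number of nodes takes $\Omega(n)$ queries. These results do not identify the best cost or bias of a sampler on a typical directed graph.

In this paper we find both, with their constants, for random graphs with prescribed degrees. The lower bounds cover adaptive crawlers that have unlimited memory and know the degree distribution.

In the **Algorithm RANK-SAMPLE and Analysis** Section, we show that uniformity costs a fraction $E[1/(D+1)]$ of all links on average, provided that in-degrees are unbounded and have no gaps. Sampling a page then costs as much as enumerating the web up to that page. In the **Algorithm PATH-SAMPLE and Analysis** Section, we find the least bias of a sublinear crawler when in-degree and out-degree are independent. In the **Examples and Comparisons** Section, we show that the plain random walk attains this bias for equal out-degrees, under a moment condition, and we draw the consequences for DIRECTED-SAMPLE.

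## Setup and Notation

The pages are $\mathcal S=\{1,\dots,n\}$, and every crawl starts at page 1. Page $v$ has a fixed number $d^+(v)$ of *slots*, and there are $m$ slots in all. A *web* assigns a target page to each slot, with loops and parallel links allowed. Let $d^-(v)$ be the in-degree of $v$. A page $v\ne1$ has *type* $(d^-(v),d^+(v))$. Page 1 has no type.

We prescribe $d^-(1)$ and the number $n_{kl}$ of pages of each type $(k,l)$. The graph $G$ is drawn uniformly from the webs with these counts. Equivalently, we shuffle the in-degrees among the pages other than 1 of each out-degree, give each page $d^-(v)$ *heads*, and match slots to heads uniformly. This is the directed configuration model. All limits are as $n\to\infty$.

**Assumption 1** *All in-degrees are at least 1, and all out-degrees lie between 2 and a constant $\Delta$. There is a random pair $(D,B)$ with*
$$n_{kl}/n\to p_{kl}=\Pr\{D=k,B=l\},\qquad m/n\to\mu=E[D].$$
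*Every out-degree that occurs has positive probability under $B$.*

This assumption is in force throughout. It gives $\mu=E[B]\ge2$ and, by Scheffé's lemma,
$$\sum_{k,l}k\,|n_{kl}/n-p_{kl}|\to0,\qquad d^-(1)=o(n).\tag{1}$$
Let $h(t)$ be the largest total in-degree of at most $t$ pages. By (1),
$$\lim_{\delta\to0}\limsup_{n}h(\delta m)/m=0.\tag{2}$$

A *crawler* is a randomized algorithm that knows all the prescribed numbers. Initially it has *seen* only page 1. In one step it opens a slot of any seen page and sees the target; we say that it *follows* that link. Finally it returns a seen page $X$. Thus it may backtrack freely, but it cannot guess addresses. Its *cost* is $E[T]$, where $T$ is the number of distinct links followed and the expectation includes the choice of $G$.

Let $\nu_G$ be the law of $X$ given $G$. For a distribution $\nu$ on $\mathcal S$ and $\theta>0$, put
$$\Phi_\theta(\nu)=\sum_{v\in\mathcal S}\left(\frac\theta n-\nu(v)\right)_+ .$$
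The *bias* of the crawler on $G$ is $\Phi_1(\nu_G)$, the total variation distance from uniform. The other values of $\theta$ permit a finer comparison: $\nu$ majorizes $\nu'$ exactly when $\Phi_\theta(\nu)\ge\Phi_\theta(\nu')$ for all $\theta$.

## Algorithm RANK-SAMPLE and Analysis

If $n$ is known, we can choose the rank of the desired page in advance and enumerate pages until we reach it. The method is obvious, and our contribution is its optimality.

**Algorithm RANK-SAMPLE**

1. Choose $I$ uniformly from $\{1,\dots,n\}$.
2. Crawl breadth first, and return the $I$th distinct page seen. If the crawl runs out of links first, return page 1.

For types with $p_{kl}>0$ and $p_{k+1,l}>0$, define
$$\kappa_{kl}=\frac{k\,p_{kl}}{(k+1)\,p_{k+1,l}}.$$

**Proposition 1** *Suppose that $p_{kl}>0$ implies $p_{k+1,l}>0$, and let $c=E[1/(D+1)]$.*

*(a) RANK-SAMPLE has expected bias $o(1)$ and cost at most $(c+o(1))m$.*

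*(b) Every crawler with expected bias $o(1)$ has cost at least $(c-o(1))m$.*

*(c) If $\kappa=\sup\kappa_{kl}$ is finite, every crawler with expected bias at most $\varepsilon$ has cost at least $(c-(\kappa+1)\varepsilon-o(1))m$.*

Here $D$ and $B$ may be dependent. The proof uses two lemmas, each of which needs only Assumption 1.

Condition on the in-degrees and on the crawler's coins. After the crawler stops or runs out of links, continue by opening all remaining slots in a fixed order. Each new slot receives a uniformly chosen unused head. Hence *the heads are hit in uniformly random order*, whatever the strategy. This device is standard (Achlioptas *et al.* 2005; Kurant, Markopoulou, & Thiran 2010).

**Lemma 1** *The following hold with errors that are $o(n)$ in probability.*

*(a) Fix a type $(k,l)$. Uniformly in $t\le m$, after $t$ steps the pages of this type have $kn_{kl}(1-t/m)+o(n)$ unhit heads, and $n_{kl}(1-t/m)^k+o(n)$ of these pages have no head hit.*

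*(b) The number of pages reachable from page 1 is $n-o(n)$.*

*Proof.* If $t/m\to x$, any fixed number of heads are hit by time $t$ asymptotically independently, each with probability $x$. Chebyshev's inequality gives (a) for each $x$. Both counts are monotone in $t$ and their limits are continuous in $x$, so the convergence is uniform.

For (b), consider an exhaustive crawl. It runs out of links at time $t$ only if the seen pages have total out-degree $t$. By (2), for any sufficiently small $\delta>0$ and all large $n$,
$$q_t:=\frac{h(t)}{m-t}\le\frac1{16}\qquad\text{for all }t\le\delta m.$$

If the crawl ends at $t\le\delta m$, it has seen at most $t/2$ pages. So at least $t/2$ of its steps led to a page already seen. Each step does so with conditional probability at most $q_t$, so the probability of ending at $t$ is at most $2^tq_t^{t/2}$. This is at most $2^{-t}$, and it tends to zero for each fixed $t$. The sum over $t\le\delta m$ therefore tends to zero.

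If the crawl ends at $t=xm$ with $\delta\le x\le1-\delta$, the unseen pages have total out-degree $m(1-x)$. By (a) and the bound on out-degrees, this total is $nE[B(1-x)^D]+o(n)$, uniformly in $x$. Since $D\ge1$ and $E[D]\ge2$,
$$E[B(1-x)^D]<\mu(1-x),$$
with a uniform gap on $[\delta,1-\delta]$. This case also has probability $o(1)$.

With probability $1-o(1)$, then, at most $\delta m$ heads are unhit when the crawl ends. Every unseen page owns one of them. As $\delta$ is arbitrarily small, (b) follows. ■

The next lemma is proved by a switching, in the sense of McKay (1981). Moving an unfollowed link to the returned page leaves the crawl unchanged. A crawler that stops early and often returns in-degree $k$ must therefore return in-degree $k+1$ too often.

**Lemma 2** *Let $J$ be a finite nonempty set of types with $p_{kl}>0$ and $p_{k+1,l}>0$, and let $\kappa_J=\max_J\kappa_{kl}$. Every crawler with expected bias at most $\varepsilon$ satisfies*
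$$\frac{E[T]}m\ \ge\ \sum_{(k,l)\in J}\frac{p_{kl}}{k+1}-(\kappa_J+1)\varepsilon-o(1).$$

*Proof.* Fix $(k,l)\in J$ and the crawler's coins. Consider the pairs $(G,e)$ such that, on the web $G$, the returned page $X$ has type $(k,l)$, and $e$ is an unopened slot whose target $w$ has type $(k+1,l)$.

Let $G'$ be obtained by redirecting $e$ from $w$ to $X$. This exchanges the types of $w$ and $X$, so $G'$ has the prescribed counts. The crawler never opens $e$, so it behaves identically on $G'$ and returns $X$, now of type $(k+1,l)$.

Given $G'$, the pair $(G,e)$ is determined by $e$ and $w$. There are at most $n_{kl}$ choices for $w$. There are at most $k$ choices for $e$, because $X$ has $k+1$ inbound links and the crawler followed at least one of them.

Let $F$ be the number of unopened slots leading to pages of type $(k+1,l)$ when the crawler stops. Counting the pairs and averaging over the coins gives
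$$E\big[F\,1_{\{X\text{ has type }(k,l)\}}\big]\le k\,n_{kl}\Pr\{X\text{ has type }(k+1,l)\}.$$
Lemma 1(a) is uniform in time, so
$$F=(k+1)n_{k+1,l}(1-T/m)+o(n).$$
The error is always $O(n)$, so it is also $o(n)$ in mean. Hence
$$E\big[(1-T/m)1_{\{X\text{ has type }(k,l)\}}\big]\le\kappa_{kl}\Pr\{X\text{ has type }(k+1,l)\}+o(1).\tag{3}$$

Define
$$f(v)=1_{\{v\text{ has no type in }J\}}+\sum_{(k,l)\in J}\kappa_{kl}1_{\{v\text{ has type }(k+1,l)\}}.$$
Summing (3) over $J$ gives $1-E[T]/m\le E[f(X)]+o(1)$. On every web, the average of $f$ over all pages is
$$1-\sum_Jp_{kl}+\sum_J\frac{k\,p_{kl}}{k+1}+o(1)=1-\sum_J\frac{p_{kl}}{k+1}+o(1).$$
Since $0\le f\le\kappa_J+1$, the expectation $E[f(X)]$ exceeds this average by at most $(\kappa_J+1)\varepsilon$. ■

*Proof of Proposition 1.* Parts (b) and (c) follow from Lemma 2 by letting $J$ increase to the support of $(D,B)$.

For (a), RANK-SAMPLE returns every reachable page with probability at least $1/n$. Its expected bias is therefore $o(1)$ by Lemma 1(b). A reachable page $v\ne1$ is seen when its first head is hit. In a random ordering of all heads, the first head of $v$ has expected position $(m+1)/(d^-(v)+1)$. The runs that exhaust the links contribute $o(m)$ to the cost. Thus
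$$E[T]\le\frac{m+1}n\sum_v\frac1{d^-(v)+1}+o(m)=(c+o(1))m.\qquad■$$

## Algorithm PATH-SAMPLE and Analysis

We next ask how close to uniform a crawler of cost $o(n)$ can come. Throughout this section we assume that **$D$ and $B$ are independent**. The support of $D$ is unrestricted.

Let $Z_L$ be the size of generation $L$ in a Galton–Watson process with offspring $D$ and $Z_0=1$. The nonnegative martingale $W_L=Z_L/\mu^L$ has an almost sure limit $W$. By Jensen's inequality and bounded convergence,
$$E(\theta-W_L)_+\ \uparrow\ E(\theta-W)_+.\tag{4}$$

The following crawler returns the endpoint of a uniformly chosen walk of length $L$ out of a large seed set. Its acceptance rule is the one used by Lee, Kang, and Eun (2019) for eigenvector centrality. Its parameters are $\delta\in(0,1)$ and $L$.

**Algorithm PATH-SAMPLE**

1. Crawl breadth first for $\lfloor\delta m\rfloor$ steps, or until no links remain. Let $R$ be the set of pages seen.
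2. Choose $x_0$ uniformly from $R$, and follow uniformly chosen outbound links to $x_1,\dots,x_L$.
3. Return $x_L$ with probability $\prod_{i<L}(d^+(x_i)/\Delta)$. Otherwise go to step 2.

**Proposition 2** *Suppose that $D$ and $B$ are independent.*

*(a) For every crawler of cost $o(n)$ and all $\theta,\varepsilon>0$,*
$$\Pr\{\Phi_\theta(\nu_G)\ge E(\theta-W)_+-\varepsilon\}\to1.$$

*(b) If $\delta=1/L$ and $L\to\infty$ sufficiently slowly, PATH-SAMPLE has cost $o(n)$, and $\Phi_\theta(\nu_G)\to E(\theta-W)_+$ in probability for every $\theta>0$.*

*In particular, the least asymptotic bias of a sublinear crawler is $b=E(1-W)_+$.*

A sublinear crawler may see many pages more than once, so the part of the web that it explores need not be a tree. The point of the proof is that these repetitions cannot help. A second link into a page is evidence that the page is popular, while the absence of a second link carries almost no information. The same holds for the pages that lead to it.

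Let $z_L(v)$ be the number of directed walks of length $L$ ending at $v$. Call a tuple $(v_1,\dots,v_r)$ *separated* if the walks of length at most $L$ ending at its entries, listed over all $r$ entries, start at distinct pages other than page 1. In other words, the depth-$L$ inbound neighborhoods are disjoint trees that avoid page 1.

The proof relies on three lemmas. In each of them $L$ and $r$ are fixed, $t_n=o(n)$, and the errors are uniform over the information on which we condition. The first is the usual branching approximation.

**Lemma 3** *Condition on all in-degrees and on at most $t_n$ matched slot–head pairs. Let $Q$ consist of page 1 and the pages incident to these pairs. Let $v_1,\dots,v_r$ be either independent uniform pages, or the sources of the links entering $r$ specified unmatched heads in $Q$.*

*With probability $1-o(1)$, their depth-$L$ inbound neighborhoods are disjoint trees avoiding $Q$. These trees, with the in-degrees of all their pages, are within $o(1)$ in total variation of $r$ independent Galton–Watson trees to depth $L$, with their offspring numbers.*

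*Proof.* Match the heads one at a time, breadth first. Each receives a uniformly chosen free slot. After a bounded number of steps, only $o(n)$ slots lie in $Q$ or on a page already met. The source is therefore new with probability $1-o(1)$. It has in-degree $k$ with probability
$$\sum_l l\,p_{kl}/\mu+o(1)=\Pr\{D=k\}+o(1),$$
by independence. A uniform page has the same two properties. Thus every fixed finite forest appears with its Galton–Watson probability, up to $o(1)$. These probabilities sum to one, which gives convergence in total variation. ■

Let $D^*$ have the size-biased law $\Pr\{D^*=k\}=k\Pr\{D=k\}/\mu$. A *transcript* consists of the crawler's coins and the links that it followed.

**Lemma 4** *Condition on a transcript with at most $t_n$ links, and let $x\ne1$ be a seen page. Condition also on the in-degrees of any set of other seen pages. Then $d^-(x)$ can be coupled with $D^*$ so that $d^-(x)\ge D^*$ with probability $1-o(1)$.*

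*Proof.* It suffices to condition on the in-degrees of all other seen pages, since the resulting couplings can be averaged. Let $l=d^+(x)$, and let $u_k$ be $n_{kl}$ minus the number of other seen pages of type $(k,l)$. Before the transcript is taken into account, $d^-(x)=k$ has probability proportional to $u_k$.

Suppose that the transcript has $t$ links, of which $j(y)$ enter page $y$. Given all in-degrees, these links occur with probability
$$\frac{\prod_y(d^-(y))_{j(y)}}{(m)_t},$$
where $(a)_j=a(a-1)\cdots(a-j+1)$. Only seen pages contribute to the product. By Bayes' rule, the conditional probability of $d^-(x)=k$ is proportional to $u_k\,(k)_{j(x)}$.

Since $x$ was seen, $j(x)\ge1$, and so $(k)_{j(x)}/k$ is nondecreasing in $k$. The conditional law therefore stochastically dominates the law proportional to $ku_k$. By (1) and (2),
$$\sum_kk\,|u_k/n-p_{kl}|\le h(t_n)/n+o(1)=o(1).$$
As $p_{kl}=\Pr\{D=k\}\Pr\{B=l\}$ and $\Pr\{B=l\}>0$, the law proportional to $ku_k$ is within $o(1)$ of the law of $D^*$. ■

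Let $Z_s^*$ have the size-biased law of $Z_s$. It stochastically dominates $Z_s$. Moreover,
$$Z_s^*\overset d=Z_{s-1}^*+\sum_{i=2}^{D^*}Z_{s-1}^{(i)},\tag{5}$$
where the $Z_{s-1}^{(i)}$ are copies of $Z_{s-1}$ and all variables on the right are independent. This is the spine decomposition of Lyons, Pemantle, and Peres (1995). To check it, let $g_s$ be the generating function of $Z_s$. Differentiating $g_s=g_1\circ g_{s-1}$ gives
$$\frac{xg_s'(x)}{\mu^s}=\frac{xg_{s-1}'(x)}{\mu^{s-1}}\cdot\frac{g_1'(g_{s-1}(x))}{\mu},$$
which is (5).

**Lemma 5** *Suppose that a crawler follows at most $t_n$ links and names seen pages $X_1,\dots,X_r$. For every $a$,*
$$\Pr\{(X_1,\dots,X_r)\text{ is separated, and }z_L(X_i)\le a\text{ for all }i\}\le\Pr\{Z_L^*\le a\}^r+o(1).$$

*Proof.* Condition on the transcript. If the tuple is not separated in the graph of followed links, it is not separated in $G$, and there is nothing to prove. Otherwise its inbound neighborhoods in that graph form a forest $H$ of $r$ trees avoiding page 1.

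Give a page of $H$ *height* $s$ if it is at distance $L-s$ from its root. A page $x$ of height $s\ge1$ has $j(x)\ge1$ followed inbound links. Their sources $y_1,\dots,y_{j(x)}$ are distinct pages of height $s-1$.

We first define comparison variables. For each $x$ of height $s\ge1$, take a copy $D_x^*$ of $D^*$ and copies $Z_{x,i}$ of $Z_{s-1}$, all independent. Put $V(x)=1$ at height zero, and otherwise
$$V(x)=\sum_{i=1}^{D_x^*}V_{x,i},\qquad V_{x,i}=\begin{cases}V(y_i),&i\le j(x),\\ Z_{x,i},&i>j(x).\end{cases}$$
By induction on $s$, the variable $V(x)$ stochastically dominates $Z_s^*$. Indeed, the summands are independent of each other and of $D_x^*$. The first dominates $Z_{s-1}^*$ and the others dominate $Z_{s-1}$, so (5) applies. The variables $V(X_1),\dots,V(X_r)$ are independent. It therefore suffices to couple them with $G$ so that $z_L(X_i)\ge V(X_i)$ for all $i$, with probability $1-o(1)$.

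Visit $H$ from the roots outward. At a page $x$ of positive height, expose $d^-(x)$ and generate $D_x^*$ by the coupling of Lemma 4. Given the past, $D_x^*$ has the law of $D^*$, so these variables are independent. Declare failure if $d^-(x)<D_x^*$. Otherwise, schedule a visit to $y_i$ for each $i\le\min(j(x),D_x^*)$, and reserve a different unmatched head of $x$ for each $i$ with $j(x)<i\le D_x^*$. Variables not generated in this way are drawn independently.

The number of visited pages and reserved heads is stochastically bounded by the size of $r$ Galton–Watson trees with offspring $D^*$, cut at depth $L$. That size is almost surely finite and its law does not depend on $n$. Each visit fails with probability $o(1)$, so the total failure probability is $o(1)$.

Now expose all remaining in-degrees. The unopened slots are still matched uniformly to the unused heads. The number of reserved heads is bounded in probability, so Lemma 3 applies to them. With probability $1-o(1)$ we can thus arrange that, for every reserved head $(x,i)$ at height $s$, exactly $Z_{x,i}$ walks of length $s$ end through that head.

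When all these couplings succeed, induction on height gives $z_s(x)\ge V(x)$ for every visited page. ■

*Proof of Proposition 2(a).* Choose $t_n=o(n)$ with $E[T]=o(t_n)$. Make the crawler return page 1 if it would exceed $t_n$ steps. By Markov's inequality, this changes $\nu_G$ by $o(1)$ in expected total variation. We may therefore assume $T\le t_n$.

Fix $L$, and define
$$A=\{v:z_L(v)\le\theta\mu^L\},\qquad\Gamma=\sum_{v\in A}\min(\nu_G(v),\theta/n),$$
$$q=\Pr\{Z_L^*\le\theta\mu^L\}=E\big[W_L1_{\{W_L\le\theta\}}\big].$$
Lemma 3 for two uniform pages, with Chebyshev's inequality, gives $|A|/n\to\Pr\{W_L\le\theta\}$ in probability.

Run $r$ independent copies of the crawler on the same web, with outputs $X_1,\dots,X_r$. Expand $\Gamma^r$ as a sum over $r$-tuples. Bound each factor by $\nu_G$ in the separated tuples, and by $\theta/n$ in the others. This gives
$$\Gamma^r\le\Pr\{(X_1,\dots,X_r)\text{ is separated and lies in }A^r\mid G\}+\theta^r\sigma(G),$$
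where $\sigma(G)$ is the fraction of $r$-tuples that are not separated. Lemma 3 gives $E[\sigma(G)]=o(1)$. The $r$ copies together follow $o(n)$ links, so Lemma 5 gives $E[\Gamma^r]\le q^r+o(1)$. Hence, for every $\gamma>0$,
$$\limsup_n\Pr\{\Gamma>q+\gamma\}\le\left(\frac q{q+\gamma}\right)^r.$$
As $r$ is arbitrary, this upper limit is zero. Thus, with errors that vanish in probability,
$$\Phi_\theta(\nu_G)\ge\theta|A|/n-\Gamma\ge\theta\Pr\{W_L\le\theta\}-q-o(1)=E(\theta-W_L)_+-o(1).$$
Taking $L$ large and using (4) proves (a). ■

*Proof of Proposition 2(b).* First fix $\delta$ and $L$. A trial is accepted with probability at least $(2/\Delta)^L$, so the cost is at most $\delta m+L(\Delta/2)^L$. Each walk of length $L$ starting in $R$ is proposed and accepted with probability $1/(|R|\Delta^L)$. Consequently,
$$n\,\nu_G(v)=y(v)/\bar y,$$
where $y(v)$ counts these walks ending at $v$, and $\bar y$ is the average of $y$ over all pages.

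Choose two independent uniform pages, and expose all in-degrees and their depth-$L$ inbound neighborhoods before running step 1. By Lemma 3, the neighborhoods are asymptotically two independent Galton–Watson trees. The number of exposed links is bounded in probability, and the heads of the pages at depth $L$ remain unmatched.

The continued crawl hits the unexposed heads in uniformly random order. By Lemma 1(b), step 1 runs out of links early only with probability $o(1)$. So the heads at depth $L$ are hit during step 1 asymptotically independently, each with probability $\delta$. A page at depth $L$ belongs to $R$ exactly when one of its heads is hit. The two values of $y$ therefore converge jointly to independent copies of a variable $Y$ which, given $Z_L$, is binomial with parameters $Z_L$ and
$$\rho=1-E(1-\delta)^D\ge\delta.$$
By Chebyshev's inequality, the empirical distribution of $y$ converges in probability to the law of $Y$.

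We also need convergence of $\bar y$. For a uniform page $v$, the mean of $z_L(v)$ equals the mean number of length-$L$ walks *starting* at $v$, a number bounded by $\Delta^L$. Explore these walks forward. By (2), each link reaches a new page with probability $1-o(1)$. By (1), that page has out-degree $l$ with probability tending to $\sum_kkp_{kl}/\mu=\Pr\{B=l\}$. Hence $E[z_L(v)]\to\mu^L=E[Z_L]$.

Since $z_L(v)$ also converges in law to $Z_L$, it is uniformly integrable. So is $y(v)\le z_L(v)$. Truncation now gives $\bar y\to\rho\mu^L$ in probability, and therefore
$$\Phi_\theta(\nu_G)=\frac1n\sum_v\left(\theta-\frac{y(v)}{\bar y}\right)_+\to E\left(\theta-\frac Y{\rho\mu^L}\right)_+$$
in probability. Moreover,
$$E\left(\frac Y{\rho\mu^L}-W_L\right)^2=\frac{1-\rho}{\rho\mu^L}\le\frac1{\delta\mu^L}.$$
Take $\delta=1/L$. By (4), the preceding limit tends to $E(\theta-W)_+$ as $L\to\infty$.

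Finally, let $L$ grow slowly enough that $L(\Delta/2)^L=o(n)$ and that the convergence holds for every rational $\theta$. The function $\Phi_\theta$ is 1-Lipschitz in $\theta$, so the convergence holds for every $\theta$. ■

## Examples and Comparisons

### DIRECTED-SAMPLE

Let $\pi$ be the stationary distribution of the walk that follows a uniformly chosen outbound link. The purpose of DIRECTED-SAMPLE is to flatten $\pi$. Under the following conditions, $\pi$ is already as flat as the output of a sublinear crawler can be.

**Proposition 3** *Suppose that every out-degree equals $\mu$, and that $\sum_vd^-(v)^{2+\eta}=O(n)$ for some $\eta>0$. Then $\Phi_\theta(\pi)\to E(\theta-W)_+$ in probability for every $\theta>0$. The same holds for the law of the walk after $\lceil2\log_\mu n\rceil$ steps. Hence, for every crawler of cost $o(n)$ and all $\theta,\varepsilon>0$,*
$$\Pr\{\Phi_\theta(\nu_G)\ge\Phi_\theta(\pi)-\varepsilon\}\to1.$$

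We use the following result, which extends work of Bordenave, Caputo, and Salez (2018) on bounded degrees.

**Lemma 6** *Under the hypotheses of Proposition 3, $\pi$ is unique with probability $1-o(1)$. The total variation distance between $\pi$ and the walk after $\lceil2\log_\mu n\rceil$ steps, maximized over starting pages, tends to zero in probability.*

*Let $D_n$ be the in-degree of a uniform page, and let $\mathcal L_n$ be the unique mean-one law on $[0,\infty)$ solving*
$$U\overset d=(U_1+\dots+U_{D_n})/\mu,$$
*where the $U_i$ are independent copies of $U$, independent of $D_n$. The 1-Wasserstein distance between $\mathcal L_n$ and the empirical distribution of $n\pi(v)$ tends to zero in probability.*

*Proof.* These are Theorems 1.1 and 1.3 of Cai *et al.* (2021), specialized to equal out-degrees. ■

*Proof of Proposition 3.* The law $\mathcal L_n$ is that of the limit $W^{(n)}$ of the Galton–Watson martingale $W_L^{(n)}$ with offspring $D_n$. Summing the variances of its increments gives
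$$E\big(W^{(n)}-W_L^{(n)}\big)^2=\frac{\operatorname{Var}(D_n)}{\mu^{L+1}(\mu-1)},$$
which tends to zero with $L$, uniformly in $n$. For fixed $L$, the variable $W_L^{(n)}$ converges in law to $W_L$. Thus $E(\theta-W^{(n)})_+\to E(\theta-W)_+$.

The function $x\mapsto(\theta-x)_+$ is 1-Lipschitz, so Lemma 6 gives the first two claims. The last follows from Proposition 2(a). ■

DIRECTED-SAMPLE takes $N$ burn-in steps, collects $K$ pages, and spends $M$ steps on each distinct page collected. Together with any rule for selecting one seen page at the end, it is a crawler of cost at most $N+K+KM$.

On the graphs of Proposition 3, if $N+K+KM=o(n)$, its estimation and subsampling phases give no asymptotic improvement over a sample from $\pi$. The self loop that the algorithm adds to each page does not change $\pi$ here. On the graphs of Proposition 1, vanishing expected bias requires $N+K+KM\ge(c-o(1))m$. The same limits apply to PAGERANK-SAMPLE (Henzinger *et al.* 2000), when it starts from page 1 and jumps only to pages already found.

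These conclusions are consistent with the experiments of Rusmevichientong *et al.* (2001), in which the burn-in alone was about seven times the number of pages in the sampled component. Those authors measure uniformity by equal expected counts in a returned set. We require one returned page, since otherwise a crawler could lower its expected cost by usually returning the empty set.

### Degree Distributions

**Geometric in-degrees.** Suppose that every page has $\mu$ outbound links and that $D$ is geometric on $\{1,2,\dots\}$. Then $Z_L$ is geometric with mean $\mu^L$, so $W$ is exponential with mean one. The least sublinear bias is $b=1/e$, for every $\mu$. For $\mu=2$, uniformity costs a fraction $c=2\ln2-1\approx0.386$ of the links.

**Power-law in-degrees.** Broder *et al.* (2000) measured an in-degree exponent of 2.1 on the web. Take $\Pr\{D=k\}\propto k^{-2.1}$, with independent bounded out-degrees. Propositions 1 and 2 apply, although Proposition 3 does not. Here $\mu\approx6.78$ and $c\approx0.40$, and (4) gives $b\ge E(1-D/\mu)_+>0.70$. One uniform page costs about 40% of all links, and every sublinear crawler has asymptotic bias above 0.70.

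**Bounded in-degrees.** Let all out-degrees be 3, and let $D$ be uniform on $\{2,3,4\}$. The walk mixes in $O(\log n)$ steps by Lemma 6. Proposition 1 does not apply, but Lemma 2 still shows that vanishing expected bias requires cost at least $(7/36-o(1))m$.

## Conclusion

For random directed webs, we found the least expected cost of a uniform page when in-degrees are unbounded and have no gaps, and the least bias of a sublinear crawler when the two degrees are independent. Partial enumeration attains the first. For equal out-degrees and in-degrees with a bounded moment of order above two, an uncorrected random walk attains the second.

We have not determined the exact tradeoff between these two extremes. The optimal cost constant for bounded in-degrees and the optimal sublinear bias for dependent degrees also remain open.
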